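# Subspace Embeddings for the L1-norm without Nets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Sohler and Woodruff that a random Cauchy matrix embeds any fixed $d$-dimensional subspace of $\ell_1^n$ with distortion $O(d\log d)$. Earlier proofs rule out contraction on a net and then use the dilation bound to pass to the whole subspace. We observe that the worst contraction always occurs at a vector annihilated by $d-1$ rows of the matrix. Each of these finitely many candidates is independent of the remaining rows, so a union bound suffices. The proof needs no net, no approximation step and no concentration inequality. It has explicit constants, and it works with $2d$ rows in place of $O(d\log d)$.

**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems

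**General Terms:** Algorithms, Theory

**Keywords:** Cauchy matrices, polytopes, subspace embeddings

## 1. INTRODUCTION

Random linear maps that preserve the lengths of all vectors in a subspace are a standard tool for regression [5, 11, 13], low-rank approximation [14], and other problems in numerical linear algebra [16]. They are especially useful when they are *oblivious*, meaning that their distribution does not depend on the subspace. In the Euclidean norm a Gaussian matrix has this property. In the $\ell_1$-norm, dimension reduction of Johnson-Lindenstrauss quality is impossible for general point sets [4].

For subspaces, Sohler and Woodruff [13, Theorem 5] proved the following. There are an $r_0=O(d\log d)$ and a constant $C_0$ such that, for $r_0\le r\le d^{O(1)}$ and any constant $C\ge C_0$, an $r\times n$ matrix $R$ of independent Cauchy variables scaled by $C/r$ satisfies
$$\|y\|_1\le\|Ry\|_1\le O(d\log d)\,\|y\|_1$$
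throughout a fixed $d$-dimensional subspace, with probability at least $99/100$. Wang and Woodruff [15] later showed that, for polynomially many rows and large $n$, this distortion is optimal up to logarithmic factors.

The simplest earlier proof that we know is in Woodruff's monograph [16, Theorem 36]. Like the original, it has four steps:

1. Bound the dilation, using an Auerbach basis and truncated Cauchy variables.
2. Show that a fixed vector is exponentially unlikely to contract. Here [13] quotes a tail inequality from [2], and [16] uses a Chernoff bound.
3. Cover the unit sphere of the subspace by a net, bound the size of the net by a volume argument, and take a union bound.
4. Approximate an arbitrary unit vector by a net point, and control the error using step 1.

These steps are interlocked. The dilation bound determines the mesh of the net, the mesh determines the number of rows, and the number of rows enters the dilation bound. Can one bound the contraction directly?

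### 1.1 Our Contributions

**A proof without a net.** For each set of $d-1$ rows of $R$, take a unit vector of the subspace on which those rows vanish. We call these the *test vectors*. We show that one of them minimizes $\|Ry\|_1/\|y\|_1$ exactly. The reason is that $\|Ry\|_1$ is linear once the signs of $Ry$ are fixed, while $\|y\|_1$ is convex, so the worst case is at a vertex of a polytope. There are at most $2^r$ test vectors, and each is independent of the rows that were not used to define it.

This observation replaces steps 3 and 4. The contraction and dilation bounds then make no reference to each other, and there is no mesh to choose. Step 2 reduces to the volume of a simplex. In step 1 we keep the idea of [13], but carry it out with a single application of Markov's inequality and no conditioning.

**Fewer rows.** The same proof covers every $r\ge 2d$. As a consequence, the algorithm of [13] for well-conditioned bases improves by a factor of $\sqrt{\log d}$ in one of its parameters.

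**Relation to earlier work.** Bounding the dilation through an Auerbach basis is due to Sohler and Woodruff [13]. Truncation of Cauchy variables appears in the work of Indyk [9], and our upper tail estimate is a version of Lemma 3 of Clarkson et al. [5].

The ingredients of the contraction bound are also classical. The vertex argument is the one which shows that some optimal least absolute deviation fit interpolates as many points as it has parameters [3]. It can also be viewed as Rockafellar's decomposition into elementary vectors [12]. Dyer, Füredi and McDiarmid [7] took a union bound over the facets of a random polytope, each determined by a few samples and independent of the rest. Our contribution is to combine these ideas to prove the embedding theorem, which to our knowledge has not been done before.

Finally, the small-ball method [8, 10] also gives lower bounds for heavy-tailed matrices with linearly many rows and without an upper bound, and [8] treats Cauchy rows explicitly. Those arguments rest on empirical process theory, which we do not need.

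### 1.2 Roadmap

Section 2 recalls three textbook facts, together with their proofs. Section 3 proves the embedding theorem. Section 4 records the consequence for well-conditioned bases.

## 2. PRELIMINARIES

Throughout, $L$ is a subspace of $\mathbb{R}^n$ of dimension $d\ge1$, a *unit vector* is a vector of $\ell_1$-norm $1$, and $[r]=\{1,\dots,r\}$. Statements in $O$-notation assume $d\ge2$.

A standard Cauchy variable $X$ has density $1/(\pi(1+x^2))$ and characteristic function $e^{-|t|}$. We call $|X|$ *half-Cauchy*.

**FACT 1 (CAUCHY VARIABLES).** *If $g$ is a row of $n$ independent standard Cauchy variables and $v$ is a fixed unit vector, then $|gv|$ is half-Cauchy. A half-Cauchy variable $Y$ has density at most $1$, and $\mathbf{E}[\min(Y,T)]\le 1+\ln T$ for $T\ge1$.*

PROOF. The characteristic function of $gv$ is $\prod_k e^{-|tv_k|}=e^{-|t|}$. The density of $Y$ is $2/(\pi(1+x^2))\le\min(1,x^{-2})$. Hence $\mathbf{Pr}[Y>s]\le\min(1,1/s)$, and we integrate this over $0\le s\le T$. □

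Let $P\subseteq L$ be defined by finitely many linear equations and non-strict linear inequalities. A *vertex* of $P$ is a point of $P$ at which $d$ constraints, linearly independent as forms on $L$, hold with equality.

**FACT 2 (VERTICES).** *If $P$ is bounded and $y\in P$, then $P$ has a vertex $w$ with $\|w\|_1\ge\|y\|_1$.*

PROOF. If $y$ is not a vertex, some line in $L$ through $y$ keeps all tight constraints tight. This line meets $P$ in a segment. By convexity, one endpoint of the segment has norm at least $\|y\|_1$, and an additional constraint is tight there. Move to that endpoint and repeat. □

**FACT 3 (AUERBACH BASIS [1]).** *There is a basis $u_1,\dots,u_d$ of $L$, consisting of unit vectors, such that every $y=\sum_j x_ju_j$ satisfies $\max_j|x_j|\le\|y\|_1$.*

PROOF. Fix coordinates on $L$, and choose unit vectors that maximize $|\det(u_1,\dots,u_d)|$. For $y\neq0$, replacing $u_j$ by $y/\|y\|_1$ multiplies the determinant by $x_j/\|y\|_1$. By maximality, this factor has absolute value at most $1$. □

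## 3. CAUCHY EMBEDDINGS OF SUBSPACES OF L1

**THEOREM 4 (CAUCHY EMBEDDINGS).** *Let $L$ be a $d$-dimensional subspace of $\mathbb{R}^n$, let $r\ge2d$, and let $C\ge400$. Let $R=(C/r)\,G$, where $G$ is an $r\times n$ matrix of independent standard Cauchy variables. With probability at least $99/100$, every $y\in L$ satisfies*
$$\|y\|_1\le\|Ry\|_1\le 5000\,C\,d\ln(rd)\,\|y\|_1 .$$

For constant $C$ and $r\le d^{O(1)}$, the factor on the right is $O(d\log d)$. Thus Theorem 4 contains Theorem 5 of [13], with $r_0=2d$ and $C_0=400$.

PROOF. Let $g_1,\dots,g_r$ be the rows of $G$, regarded as linear forms on $L$. Any $d-1$ forms on $L$ vanish at a common nonzero vector. So for each $S\subseteq[r]$ of size $d-1$ we can choose a *test vector*
$$v_S\in L,\qquad \|v_S\|_1=1,\qquad g_iv_S=0\ \text{ for all } i\in S.$$
We choose it by a fixed rule, say Gaussian elimination followed by normalization, that looks only at the rows indexed by $S$. The first lemma is deterministic and holds for every value of $G$.

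**LEMMA 5 (TEST VECTORS SUFFICE).** *Let $\mu=\min_S\|Gv_S\|_1$. Then $\|Gy\|_1\ge\mu\|y\|_1$ for all $y\in L$.*

PROOF. If the forms $g_i$ have rank less than $d$, then some $d-1$ of them span the rest. The corresponding test vector has $Gv_S=0$, so $\mu=0$ and we are done. We may therefore assume that $G$ is injective on $L$.

Fix $y\in L$, choose signs $\sigma_i\in\{-1,1\}$ with $\sigma_ig_iy\ge0$, and put
$$P=\Big\{x\in L\ :\ \sigma_ig_ix\ge0\ \text{ for all } i,\quad \sum_{i=1}^r\sigma_ig_ix=\|Gy\|_1\Big\}.$$
Then $y\in P$, and $\|Gx\|_1=\|Gy\|_1$ for all $x\in P$. By injectivity $P$ is bounded, so Fact 2 gives a vertex $w$ with $\|w\|_1\ge\|y\|_1$.

Of the $d$ independent constraints that are tight at $w$, at least $d-1$ have the form $g_iw=0$. Let $S$ index $d-1$ of these. Their common kernel in $L$ is a line containing both $w$ and $v_S$, so $w=\pm\|w\|_1v_S$. Hence
$$\|Gy\|_1=\|Gw\|_1=\|w\|_1\,\|Gv_S\|_1\ge\mu\|y\|_1.\qquad\square$$

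**LEMMA 6 (NO CONTRACTION).** *Let $m=r-d+1$. Except with probability at most $(8e/C)^m$, every $y\in L$ satisfies $\|Ry\|_1\ge\|y\|_1$.*

PROOF. Fix $S$ and condition on the rows indexed by $S$. This determines $v_S$ and leaves the distribution of the other $m$ rows unchanged. By Fact 1, the variables $|g_iv_S|$ with $i\notin S$ are then independent half-Cauchy variables, so their joint density is at most $1$.

The simplex $\{z\in\mathbb{R}_{\ge0}^m:\sum_i z_i\le t\}$ has volume $t^m/m!$. Since $m!\ge(m/e)^m$ and $r\le2m$, we get
$$\mathbf{Pr}\Big[\|Gv_S\|_1<\frac rC\Big]\le\frac{(r/C)^m}{m!}\le\Big(\frac{2e}{C}\Big)^m .$$
There are at most $2^r\le4^m$ sets $S$, so $\mathbf{Pr}[\mu<r/C]\le(8e/C)^m$. When $\mu\ge r/C$, Lemma 5 gives the claim. □

**LEMMA 7 (BOUNDED DILATION).** *Let $K\ge1$. Except with probability at most $(4+2\ln K)/K$, every $y\in L$ satisfies $\|Ry\|_1\le KCd\ln(rd)\,\|y\|_1$.*

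PROOF. Take the basis of Fact 3 and put $Z=\sum_{i,j}|g_iu_j|$. For $y=\sum_jx_ju_j$ we have
$$\|Gy\|_1\le\sum_{j=1}^d|x_j|\,\|Gu_j\|_1\le Z\,\|y\|_1 .$$
By Fact 1, $Z$ is a sum of $N=rd\ge2$ half-Cauchy variables, which need not be independent. Let $T=KN\ln N$, so that $1\le T\le KN^2$.

If $Z\ge T$, then the sum is still at least $T$ after each term is capped at $T$. Markov's inequality and Fact 1 therefore give
$$\mathbf{Pr}[Z\ge T]\le\frac1T\sum_{i,j}\mathbf{E}\big[\min(|g_iu_j|,T)\big]\le\frac{1+\ln K+2\ln N}{K\ln N}\le\frac{4+2\ln K}{K},$$
where the last step uses $\ln N\ge1/2$. When $Z<T$, we have $\|Ry\|_1\le(C/r)\,T\,\|y\|_1$, which is the claim. □

Since $m\ge2$ and $C\ge400$, the failure probability in Lemma 6 is at most $(22/400)^2<1/200$. With $K=5000$, the failure probability in Lemma 7 is at most $22/5000<1/200$. A union bound proves the theorem. □

REMARK 8. The two failure bounds tend to $0$ as $C$ and $K$ grow, uniformly in $n$, $d$ and $r$. So $99/100$ can be replaced by any constant less than $1$, at the cost of larger constants.

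## 4. WELL-CONDITIONED BASES FROM FEWER ROWS

Following [6], the columns of an $n\times d$ matrix $U$ form an *$(\alpha,\beta,1)$-well-conditioned basis* of their span if $\sum_{i,j}|U_{ij}|\le\alpha$ and $\|x\|_\infty\le\beta\|Ux\|_1$ for all $x\in\mathbb{R}^d$. Sohler and Woodruff [13, Theorems 9 and 10] compute such a basis with $\alpha=O(d^{3/2}\sqrt{\log d})$ and $\beta=O(d\log d)$. Running their algorithm and analysis with $2d$ rows removes the logarithm from $\alpha$.

**COROLLARY 9 (WELL-CONDITIONED BASIS).** *Let $A$ be an $n\times d$ matrix of rank $d$, and draw $R$ as in Theorem 4 with $r=2d$ and $C=400$. With probability at least $99/100$ the following holds. The matrix $RA$ has rank $d$, and if $X$ is a $d\times d$ matrix for which $RAX$ has orthonormal columns, then $U=AX$ is a $(\sqrt2\,d^{3/2},O(d\log d),1)$-well-conditioned basis for the column space of $A$.*

PROOF. Assume the conclusion of Theorem 4 for the column space of $A$. Then $R$ is injective on this space, so $RA$ has rank $d$. Since $RAX$ has rank $d$, the matrix $X$ is invertible, and $U$ has the same column space as $A$.

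Each column of $RU$ has $2d$ entries and Euclidean norm $1$, and hence $\ell_1$-norm at most $\sqrt{2d}$. Since $R$ does not contract, the same bound holds for each of the $d$ columns of $U$. This gives $\alpha=\sqrt2\,d^{3/2}$. Finally, for every $x\in\mathbb{R}^d$,
$$\|x\|_\infty\le\|x\|_2=\|RUx\|_2\le\|RUx\|_1\le O(d\log d)\,\|Ux\|_1.\qquad\square$$
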